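\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\Alt}{\mathit{Alt}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Match}{\mathit{Match}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\same}{\mathit{same}}
\newcommand{\init}{\mathit{init}}
\newcommand{\step}{\mathit{step}}

\begin{document}

\title{The Cost of a First-Order Quantifier Prefix over Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  When natural numbers are encoded in unary, a universal first-order
  quantifier can be applied to a B\"uchi automaton with one exponential,
  instead of the two incurred by double complementation. We ask how far
  this saving extends to a whole quantifier prefix. For every fixed
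  first-order prefix $p$, the worst-case number of states is a tower of
  exponentials whose height is the largest number of \emph{pairwise
  disjoint} quantifier alternations in $\exists p\exists$. We then
  determine, for every fixed prefix, the complexity of satisfiability over
  $(\mathbb{N},<)$ with arbitrarily many uninterpreted unary predicates.
  Each prefix class is complete for NP, PSPACE, EXPTIME or $h$-EXPSPACE,
  with an explicit value of $h$. In particular, for fixed $k\geq 3$,
  satisfiability of prenex sentences with $k$ quantifiers is
  $\lfloor (k-1)/2\rfloor$-EXPSPACE-complete.
\end{abstract}

\section{Introduction}

First-order logic over $(\mathbb{N},<)$ with uninterpreted unary
predicates can be decided by translating formulas into infinite-word
automata~\cite{Buchi62}. Neither the translation nor the decision problem
has an elementary bound~\cite{Stockmeyer74,Reinhardt02}. The usual
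explanation is that each quantifier alternation calls for a
complementation, and each complementation for an exponential.

One exponential per block of quantifiers is indeed the right rate for
automatic structures~\cite{Kuske09} and, under the exponential time
hypothesis, for model checking on graphs of bounded
treewidth~\cite{LPSXZ26}. Haase and Pi\'orkowski~\cite{HP23} have shown
that universally quantifying a single variable that ranges over words can
already force a doubly exponential blowup of a nondeterministic automaton.
Variables that range over positions behave differently: Boigelot, Fontaine
and Vergain~\cite{BFV23} eliminate such a universal quantifier directly,
with a single exponential.

There are thus two ways of handling a prefix of first-order quantifiers.
One pays for each alternation, and the other for each universal
quantifier. This paper asks what a given prefix really costs. In general,
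neither count is correct. Our first result is that applying a fixed prefix
$p$ to a B\"uchi automaton costs one exponential for each member of a
largest family of \emph{disjoint} alternations in $\exists p\exists$. This
bound is tight up to a polynomial at the top of the tower. For
$(\forall\forall\exists)^m$, each of the two methods uses $2m$
exponentials, whereas $m+1$ are necessary and sufficient.

Our main result concerns the case where the prefix is applied to a
quantifier-free formula over $(\mathbb{N},<)$, the number of unary
predicates being part of the input. We obtain the complexity of
satisfiability for every fixed non-empty prefix. The problem is
NP-complete for prefixes in $\exists^*\forall^*$, PSPACE-complete for
those in $\exists^*\forall\exists$, EXPTIME-complete for those in
$\exists^*\forall\exists\exists^+$, and $h(p)$-EXPSPACE-complete for every
other prefix $p$, where $h(p)$ is defined in
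Section~\ref{sec:prefixes}. This value reflects a second saving: The
innermost block, however long, and any three quantifiers in front of it
together cost only one exponential. For instance,
$\forall^3\exists^m$ is in EXPSPACE for every $m$, while
$\forall^4\exists^2$ is 2-EXPSPACE-complete.

Prefix classes have been studied thoroughly over arbitrary
structures~\cite{BGG97}. Over words, exact bounds are known for
restrictions of a different nature. Two-variable logic~\cite{EVW02} and
the one-dimensional fragment~\cite{KK21} are NEXPTIME-complete, and
two-variable logic with a between predicate is EXPSPACE-complete on finite
words~\cite{KLPS16}. We are not aware of an earlier classification of the
prefix classes over $(\mathbb{N},<)$.

\section{Basic Notions}

\subsection{Logic}

Formulas are built from atoms $x<y$, $x=y$ and $X_i(x)$ with Boolean
connectives and quantifiers over $\mathbb{N}$. The predicates
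$X_1,\ldots,X_\ell$ are never quantified. A \emph{sentence} has no free
first-order variable, and is \emph{satisfiable} if it holds for some
subsets $X_1,\ldots,X_\ell$ of $\mathbb{N}$. We identify these subsets
with a word $w=w_0w_1\cdots$ over $\Sigma=\{0,1\}^\ell$, and denote its
factors by intervals, as in $w[0,c)$ or $w(c,\infty)$.

Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. The class
$h$-EXPSPACE consists of the problems solvable in space
$\exp_h(n^{O(1)})$; for $h=0$ it is PSPACE. Reductions run in polynomial
time.

\subsection{Automata}

Automata are nondeterministic B\"uchi automata without
$\varepsilon$-transitions. A first-order variable with value $i$ is
encoded by $0^i10^\omega$ on an additional track. An
\emph{$\exists$-automaton} for $\varphi$ accepts exactly the encodings of
the models of $\varphi$. A \emph{$\forall$-automaton} for $\varphi$ is an
$\exists$-automaton for $\neg\varphi$. The number of first-order variables
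is always fixed, and asymptotic constants may depend on it. In particular,
valid encodings are recognized with a constant number of states.

\subsection{Prefixes}
\label{sec:prefixes}

A \emph{prefix} is a word over $\{\exists,\forall\}$, each symbol binding
its own variable. Its \emph{blocks} are its maximal factors made of equal
symbols. The \emph{dual} $\bar s$ of $s$ is obtained by exchanging
$\exists$ and $\forall$. We say that $s$ \emph{contains} $t$ if $t$ is a
subsequence of $s$, not necessarily contiguous.

Let $\Alt=\{\exists\forall,\forall\exists\}$, and let $\nu(s)$ be the
largest number of pairwise disjoint factors of $s$ that belong to $\Alt$.
For example, $\nu(\exists\forall\exists)=1$ and
$\nu(\exists\forall\forall\exists)=2$. Repeating the last symbol of $s$
does not change $\nu(s)$.

Let $p$ be a non-empty prefix. We write $p^-$ for $p$ without its last
symbol. We write $p^\circ$ for $p$ without its last block and without the
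three symbols preceding this block; $p^\circ$ is empty if there are fewer
than three. We define
\[
h(p)=\min\bigl(\nu(\exists p^-),\ 1+\nu(\exists p^\circ)\bigr).
\]
The problem $\SAT(p)$ asks, given a quantifier-free formula $\psi$ with
any number of predicates, whether the sentence $p\,\psi$ is satisfiable.
If $p$ contains $p'$, then $\SAT(p')$ reduces to $\SAT(p)$ by adding dummy
variables.

\section{Applying a Quantifier Prefix}

In this section, $\varphi$ may be any property of words and positions that
is given by an automaton.

\subsection{Operations over Automata}

We use three known operations. The second one is the subject
of~\cite{BFV23}. Since we need explicit transitions, we describe a version
of it based on the breakpoint construction of Miyano and
Hayashi~\cite{MH84}.

\begin{lemma}
\label{lem:ops}
Let $Q\in\{\exists,\forall\}$. From a $Q$-automaton for $\varphi$ with
$N\geq2$ states, one obtains
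\begin{itemize}
\item[(a)] a $Q$-automaton for $Qx\,\varphi$ with $N$ states,
\item[(b)] a $Q$-automaton for $\bar Qx\,\varphi$ with at most $6^N$
  states, and
\item[(c)] a $\bar Q$-automaton for $\varphi$ with $2^{O(N\log N)}$
  states.
\end{itemize}
\end{lemma}
\begin{proof}
By duality, assume $Q=\exists$. Item (a) is projection. Item (c) is
complementation, followed by restriction to valid encodings. We use the
construction of~\cite{KV01}, in which a state consists of a set of
original states and a partial map from original states to $[0,2N]$, and a
transition is tested by inspecting pairs of original states.

For (b), let $F$ be the set of accepting states, and write letters as
$(a,e)$, where $e$ is the bit on the track of $x$. The new states are
triples $(C,U,O)$ of sets of states with $O\subseteq U$. Initially, $C$ is
the set of initial states and $U=O=\emptyset$. When reading $a$, the
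automaton chooses an $(a,1)$-successor $q^*$ of some state in $C$, and an
$(a,0)$-successor $f(q)$ of each $q\in U$. It moves to $(C',U',O')$, where
$C'$ is the set of all $(a,0)$-successors of $C$, and
$U'=f(U)\cup\{q^*\}$. The set $O'$ is $f(O)\setminus F$ if
$O\neq\emptyset$, and $U'\setminus F$ otherwise. A state is accepting if
$O=\emptyset$.

For each value of $x$, the state $q^*$ chosen at that position and its
successive images under $f$ extend to a run of the original automaton. If
$O$ is empty infinitely often, then all these runs are accepting.
Conversely, suppose that $\forall x\,\varphi$ holds. Choose only states
from which the remaining input, with $0^\omega$ on the track of $x$, is
accepted. Among those, choose $f(q)$ so that an accepting run reaches $F$
as early as possible. Every run that is followed then visits $F$
infinitely often, hence the finite set $O$ always becomes empty again.
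\qed
\end{proof}

\subsection{Construction}

We process the prefix from right to left. A quantifier of the same type as
the current automaton is free, by (a). A quantifier of the opposite type
can be handled by (b), which keeps the type of the automaton, or by (c)
followed by (a), which changes it. Both options cost one exponential. We
choose the one that makes the \emph{next} quantifier free.

\begin{theorem}
\label{thm:pairing}
Let $p$ be a fixed prefix and $P,R\in\{\exists,\forall\}$. From an
$R$-automaton for $\varphi$ with $N\geq2$ states, a $P$-automaton for
$p\,\varphi$ can be built by projections and at most $\nu(PpR)$ operations
(b) or (c). It has at most $\exp_{\nu(PpR)}(N^{O(1)})$ states.
\end{theorem}
\begin{proof}
We use induction on $|p|$. If $p$ is empty, we apply (c) when $P\neq R$.
If $p=p'R$, we apply (a) and use $\nu(Pp'R)=\nu(PpR)$. If $p=p'\bar R$,
let $R'$ be the last symbol of $Pp'$. We obtain an $R'$-automaton for
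$\bar Rx\,\varphi$ by (b) if $R'=R$, and by (c) and (a) otherwise. The
induction hypothesis then requires at most $\nu(Pp'R')=\nu(Pp')$ further
operations, and $\nu(Pp')+1\leq\nu(Pp'\bar RR)$.
\qed
\end{proof}

\subsection{Illustration}

Take $p=(\forall\forall\exists)^m$ and $P=R=\exists$. We project the
innermost variable and complement once. From then on, we hold a
$\forall$-automaton, so that all universal quantifiers are free. The
remaining $m-1$ existential quantifiers are handled by (b), and a final
complementation returns an $\exists$-automaton. This makes $m+1$
exponentials. Note that the direct algorithm for universal quantification
is applied here only to the \emph{existential} quantifiers of $p$.

\section{The Innermost Quantifiers}
\label{sec:inner}

\subsection{Principles}

We now consider $\SAT(p)$ for an input of length $n$. In order to bound
space, automata are explored without being stored. We call an automaton
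\emph{$h$-succinct} if its states are coded by $\exp_h(n^{O(1)})$ bits and
its letters by $2^{n^{O(1)}}$ bits, and if its initial states, accepting
states and transitions can be recognized, given the input, in space
$\exp_{\max(h,1)}(n^{O(1)})$.

Projection and binary intersection preserve $h$-succinctness. Operations
(b) and (c) increase $h$ by one. Indeed, their states have $N^{O(1)}$
bits, and their transitions are tested in space $N^{O(1)}$ using tests for
the original automaton. For $h\geq1$, non-emptiness of an $h$-succinct
automaton is in $h$-EXPSPACE: One guesses an accepting lasso state by
state, and applies Savitch's theorem.

The last quantifier of a prefix is free, whatever its type.

\begin{lemma}
\label{lem:one}
If $\psi$ is quantifier-free and has $\ell\geq1$ predicates, then
$Qz\,\psi$ has $0$-succinct $\exists$- and $\forall$-automata with
$2^{O(\ell)}$ states.
\end{lemma}
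\begin{proof}
The automaton guesses the relative order of the free variables and the
letters at their positions, and verifies this guess while reading. It can
then evaluate $\psi$ with $z$ equal to the current position, and check
that the result is true somewhere, or everywhere. The negation of
$Qz\,\psi$ has the same form.
\qed
\end{proof}

The rest of this section deals with formulas
$\theta=Q_1x\,Q_2y\,Q_3z\,\beta$, where $\beta$ is a prenex formula with a
single block. Such a $\beta$ only sees which short subwords occur between
its free variables. There are doubly exponentially many sets of subwords.
However, those of the factors that end at one given position form a chain,
and are thus only exponentially many. This monotonicity is familiar from
the study of piecewise testable languages~\cite{Simon75}. We write these
chains into the input word, so that a small automaton can designate their
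members by an index. This suffices for three variables, because both
factors that lie between them touch the middle one.

\subsection{Construction}

We first remove the free variables $\vec t$ of $\theta$, by regarding
their tracks as predicates $Y_i$. If $\beta=\exists\vec v\,\psi$, we
replace it by
$\exists\vec t\,\exists\vec v\,(\bigwedge_iY_i(t_i)\wedge\psi)$, and we
proceed dually for a universal block. This is correct on valid encodings.
Thus $\theta$ may be assumed to be a sentence. Let $m$ be the number of
quantifiers of $\beta$.

For a finite or infinite word $u$, let
$\sigma(u)\subseteq\Sigma^{\leq m}$ be the set of its scattered subwords
of length at most $m$, including $\varepsilon$. For finite $u$ we have
$\sigma(uv)=\sigma(u)\cdot\sigma(v)$, where the product discards words
longer than $m$. The truth of $\beta(x,y,z)$ is determined by the relative
order of $x,y,z$, their letters, and the values of $\sigma$ on the at most
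four factors that they delimit. It can be computed from these data in
exponential space, by trying all placements of the $m$ variables.

Given $w\in\Sigma^\omega$ and positions $i<c<j$, we define
\begin{align*}
s^-_c&=\sigma(w[0,c)), &
\lambda_c(i)&=(s^-_i,\,w_i,\,\sigma(w(i,c))), &
\Lambda_c&=\{\lambda_c(i)\mid i<c\},\\
s^+_c&=\sigma(w(c,\infty)), &
\rho_c(j)&=(\sigma(w(c,j)),\,w_j,\,s^+_j), &
\Gamma_c&=\{\rho_c(j)\mid j>c\}.
\end{align*}
As $i$ or $j$ grows, the first component of these triples increases and
the third one decreases. Hence $\Lambda_c$ and $\Gamma_c$ each have at
most
\[
D=(2|\Sigma^{\leq m}|+1)\,|\Sigma|=2^{O(n)}
\]
elements. The \emph{annotation} of $w$ adds
$(s^-_c,\Lambda_c,s^+_c,\Gamma_c)$ to each letter $w_c$, which takes
$2^{O(n)}$ bits. It satisfies $s^-_0=\{\varepsilon\}$,
$\Lambda_0=\emptyset$, and
\begin{align*}
s^-_{c+1}&=s^-_c\cdot\sigma(w_c), &
\Lambda_{c+1}&=\{(s^-_c,w_c,\{\varepsilon\})\}\cup f_c(\Lambda_c),\\
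s^+_{c-1}&=\sigma(w_c)\cdot s^+_c, &
\Gamma_{c-1}&=\{(\{\varepsilon\},w_c,s^+_c)\}\cup g_c(\Gamma_c).
\end{align*}
Here $f_c(s,a,s')=(s,a,s'\cdot\sigma(w_c))$ maps $\lambda_c(i)$ to
$\lambda_{c+1}(i)$, and $g_c(s,a,s')=(\sigma(w_c)\cdot s,a,s')$ maps
$\rho_c(j)$ to $\rho_{c-1}(j)$.

The automaton for $\theta$ guesses an annotation, checks it, and evaluates
$\theta$ with its help. The check is expensive, but it is performed only
once, outside the scope of all quantifiers.

\subsection{Proof of Correctness}

\begin{lemma}
\label{lem:check}
The correctly annotated words are accepted by a $1$-succinct automaton.
\end{lemma}
\begin{proof}
The automaton remembers the previous annotated letter, and checks the
initial values and the four recurrences. It also guesses a position $c_0$
and a set $\Omega\subseteq\Sigma$. It verifies that every letter of
$\Omega$ occurs infinitely often, and that for all $c\geq c_0$:
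\begin{itemize}
\item $w_c\in\Omega$, and the value claimed for $s^+_c$ is
  $\Omega^{\leq m}$;
\item each triple claimed for $\Gamma_c$ is of the form
  $(s,a,\Omega^{\leq m})$, with $a\in\Omega$ and
  $\varepsilon\in s\subseteq\Omega^{\leq m}$.
\end{itemize}
The correct annotation passes these tests.

Conversely, consider an annotation that passes them. The values $s^-_c$
and $\Lambda_c$ are correct by induction. The values $s^+_c$ are correct
from $c_0$ on, and therefore everywhere. Fix $c$, and take any
$d>\max(c,c_0)$ large enough to have $\sigma(w(c,d])=s^+_c$. By unfolding
the recurrence from $d$ down to $c$, the set claimed for $\Gamma_c$
consists of the triples $\rho_c(j)$ with $c<j\leq d$, and of some triples
$(s^+_c\cdot s,a,\Omega^{\leq m})$ with $s$ and $a$ as above. We have
\[
s^+_c\subseteq s^+_c\cdot s\subseteq\sigma(w(c,d])\cdot s^+_d=s^+_c.
\]
Each triple of the second sort thus equals $\rho_c(j)$ for any $j>d$ with
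$w_j=a$. So the claimed set is included in $\Gamma_c$. Since $d$ can be
arbitrarily large, it is equal to $\Gamma_c$.
\qed
\end{proof}

\begin{lemma}
\label{lem:median}
For each of the formulas $\gamma(x,y)=Q_3z\,\beta$ and $\neg\gamma(x,y)$,
there is a $0$-succinct automaton that, on correctly annotated words,
accepts exactly the pairs $(x,y)$ satisfying it.
\end{lemma}
\begin{proof}
Let $i=\min(x,y)$ and $j=\max(x,y)$. For $c\in[i,j]$, let $Z_c$ be the set
of all $z$ such that the median of $x,y,z$ is $c$. These sets partition
$\mathbb{N}$. Hence $\gamma$ is the disjunction or the conjunction of the
values $e_c=(Q_3z\in Z_c)\,\beta$.

The truth of $\beta$ on a triple with median $c$ is determined by its
relative order, by $w_c$, by the value of $\lambda_c$ at its minimum (or
$s^-_c$ if the minimum is $c$), and by the value of $\rho_c$ at its
maximum (or $s^+_c$ if the maximum is $c$). The set $Z_c$ consists of $c$,
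of all smaller positions if $c=i$, and of all larger ones if $c=j$. These
other positions are accounted for by $\Lambda_c$ and $\Gamma_c$. So $e_c$
can be computed from the annotated letter at $c$, the relative order of
$x,y,c$, the triple $\lambda_c(i)$ if $i<c$, and the triple $\rho_c(j)$ if
$c<j$.

Order triples lexicographically. After reading a position $c\in[i,j)$, the
automaton stores the index of $\lambda_{c+1}(i)$ in $\Lambda_{c+1}$, which
it computes by the recurrence, and a guess for the index of $\rho_c(j)$ in
$\Gamma_c$. At a position $c\in(i,j)$, it checks that $g_c$ maps its new
guess to the previous one. At $j$, if $i<j$, it checks that the previous
guess designates $(\{\varepsilon\},w_j,s^+_j)$. Both tests are possible
because the annotated letter at $c$ determines $\Gamma_{c-1}$. By backward
induction, exactly the correct guesses pass. The automaton accumulates the
values $e_c$, and knows the truth value of $\gamma$ after position $j$. It
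has $O(D^2)$ states.
\qed
\end{proof}

\begin{theorem}
\label{thm:three}
If $\beta$ is a prenex formula over $(\mathbb{N},<)$ with a single block,
then $Q_1x\,Q_2y\,Q_3z\,\beta$ has $1$-succinct $\exists$- and
$\forall$-automata.
\end{theorem}
\begin{proof}
This form is closed under negation, so it suffices to build an
$\exists$-automaton. Lemma~\ref{lem:median} provides a $0$-succinct
$Q_2$-automaton for some property $\gamma'$ that agrees with $\gamma$ on
correctly annotated words. Since
$\nu(\exists Q_1Q_2Q_2)=\nu(\exists Q_1Q_2)\leq1$,
Theorem~\ref{thm:pairing} yields a $1$-succinct $\exists$-automaton for
$Q_1x\,Q_2y\,\gamma'$. We intersect it with the automaton of
Lemma~\ref{lem:check}, project away the annotation, and keep only the
valid encodings of $\vec t$.
\qed
\end{proof}

\begin{corollary}
\label{cor:upper}
If $h(p)\geq1$, then $\SAT(p)$ is in $h(p)$-EXPSPACE.
\end{corollary}
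\begin{proof}
Suppose that $\theta$ has $h$-succinct automata of both types. Applying
Theorem~\ref{thm:pairing} with $R$ equal to the last symbol of $\exists s$
gives an $(h+\nu(\exists s))$-succinct $\exists$-automaton for
$s\,\theta$. We use this with $s=p^-$ and Lemma~\ref{lem:one}, or with
$s=p^\circ$ and Theorem~\ref{thm:three}, adding dummy quantifiers if fewer
than three precede the last block.
\qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Principles}

We use nested counters in the manner of
Stockmeyer~\cite{Stockmeyer74}; see also~\cite{Reinhardt02,FG04}. The
difficulty is that no quantifier can be spared, either for delimiting the
counters or for forming a conjunction. We define
\begin{align*}
\mathcal{P}_1&=\Alt,\\
\mathcal{P}_2&=\Alt^2\cup\{\exists\exists\forall\exists,\
  \forall\forall\exists\forall,\ \exists^3\forall^2,\
  \forall^3\exists^2\},\\
\mathcal{P}_{j+1}&=\Alt\cdot\mathcal{P}_j\qquad(j\geq2),
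\end{align*}
and prove that $\SAT(\forall t)$ is $h$-EXPSPACE-hard for every
$t\in\mathcal{P}_h$. These sets are closed under duality, and every word
of $\mathcal{P}_h$ contains a word of $\mathcal{P}_j$ for each $j\leq h$.

A \emph{tile system} $\mathcal{T}$ consists of a finite set of tiles, two
subsets of \emph{first} and \emph{last} tiles, and binary relations $H$
and $V$. A \emph{row} of width $W$ is a sequence of $W$ tiles that starts
with a first tile, ends with a last one, and has its consecutive tiles
related by $H$. A \emph{tiling} is an infinite sequence of rows in which
each tile is related by $V$ to the tile at the same place in the next row.

For each $h\geq0$, it is $h$-EXPSPACE-hard to decide, given $\mathcal{T}$
and $n$ in unary, whether there is a tiling of width $\exp_h(n)$. This
follows from the standard encoding of machine configurations by
rows~\cite{vEB97}, with a clock that makes up for the absence of an
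initial row. Each row holds a configuration of a deterministic machine,
and a $W$-digit clock in a base large enough for it to have more values
than there are configurations. The clock is incremented cyclically. Its
value $0$ requires the initial configuration, and its largest value an
accepting one. Except at overflow, the machine performs one step, halting
configurations being repeated. Every tiling contains a full turn of the
clock, so one exists iff the machine accepts.

Let $[s]$ denote the class of formulas equivalent to a prenex formula with
prefix $s$. We write $(\exists x:G)\,\theta$ for
$\exists x(G\wedge\theta)$, and $(\forall x:G)\,\theta$ for
$\forall x(G\to\theta)$. The following rules hold over any non-empty range
of quantification.
\begin{itemize}
\item[(R1)] If $s'$ contains $s$, then $[s]\subseteq[s']$.
\item[(R2)] If $\chi$ is quantifier-free and $\theta,\theta'\in[s]$, then
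  ``if $\chi$ then $\theta$ else $\theta'$'' is in $[s]$.
\item[(R3)] If $G\in[\forall]$, $\theta\in[s]$ and $s$ contains $\bar Q$,
  then $(Qx:G)\,\theta\in[Qs]$.
\end{itemize}
In (R2), both branches use the same variables. In (R3), the variable of
$G$ is identified with one bound by $\bar Q$ in $s$, since $\forall$
distributes over $\wedge$, and $\exists$ over $\vee$. We apply these rules
a number of times that depends only on $h$, hence all prenex forms below
are computed in polynomial time.

\subsection{Encoding Tilings}

Fix $h\geq1$, $\mathcal{T}$ and $n\geq1$, and let $W_j=\exp_j(n)$. The
\emph{counter system} has tiles $(b,c)\in\{0,1\}^2$, made of a digit and a
carry. First tiles have $c=1$, and all tiles are last. The relation $H$ is
$c'=b\wedge c$, and $V$ is $b'=b\oplus c$. Its tilings of width $W$ count
modulo $2^W$, least significant digit first. Let
$\mathcal{T}_h=\mathcal{T}$, and let $\mathcal{T}_j$ be the counter system
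for $j<h$.

Each position is a \emph{$j$-cell} for one \emph{level} $j\in[1,h]$. It
carries a tile of $\mathcal{T}_j$ and a \emph{color} in $\mathbb{Z}_3$. A
$1$-cell also carries an $n$-bit \emph{address}. All these data are coded
by predicates. Cells are grouped as follows.
\begin{itemize}
\item A \emph{$1$-segment} is a sequence of $1$-cells with addresses
  $0,\ldots,W_1-1$.
\item A \emph{$(j+1)$-segment} is a word $c_1u_1\cdots c_ku_k$, where each
  $c_i$ is a $(j+1)$-cell and each $u_i$ is a $j$-segment. The
  \emph{address} of $c_i$ is the number written by the digits of the
  $j$-cells of $u_i$. These digits must all be $0$ for $i=1$, and they
  must all be $1$ iff $i=k$.
\item The $j$-cells of a $j$-segment share their color, and their tiles
  form a row of $\mathcal{T}_j$. The color increases by one from each
  $j$-segment of the whole word to the next.
\end{itemize}

A deterministic parser checks these rules on a sequence of $h$-segments,
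and blocks at the first violation. It stores the current level and, for
each level, the latest cell and a constant number of flags. We write its
state into each letter. There are quantifier-free formulas of polynomial
size $\init(x)$ and $\step(x',x)$, stating that the state at $x$ results
from reading the cell $x$ in the initial state, respectively in the state
written at $x'$. Let $\Loc(x)$ mean $\init(x)$ if $x=0$, and
$\step(x-1,x)$ otherwise.

A word is \emph{well-formed} if it satisfies $\forall x\,\Loc(x)$. It is
then a sequence of $h$-segments, except that some segment might never end.
It is \emph{$j$-correct} if moreover, for all $i\leq j$, every $i$-segment
that begins also ends, and its $i$-cells have the addresses
$0,\ldots,W_i-1$ in this order. Well-formed words are $1$-correct, and
$j$-correct words have infinitely many $j$-segments.

\subsection{Construction}

We use the following guards, which all belong to $[\forall]$.
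\begin{itemize}
\item $\In_j(x,y)$: The position $y>x$ is a $j$-cell, and no cell of level
  greater than $j$ lies in $(x,y)$. For a $(j+1)$-cell $x$, this selects
  the digits of its address.
\item $\Next_j(x,y)$: With $\kappa$ the color of $x$, the position $y>x$
  is a $j$-cell of color $\kappa+1$, and no $j$-cell of color $\kappa+2$
  lies in $(x,y)$. For a $j$-cell $x$, this selects the $j$-cells of the
  next $j$-segment.
\item $\Last(x,u)$: The position $u>x$ has address $W_1-1$, and $(x,u]$
  consists of $1$-cells. For a $2$-cell $x$, this selects the last digit
  of its address.
\end{itemize}
The quantifier-free formula $\same(x,y)$ says that $x$ and $y$ carry equal
digits.

\begin{lemma}
\label{lem:match}
Let $j\leq h$, $t\in\mathcal{P}_j$, $G(y)\in[\forall]$, and let
$\chi(x,y)$ be quantifier-free; $G$ may have parameters. There is a
formula $\Match_j[G,\chi](x)\in[t]$ with the following property. Suppose
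that the word is $j$-correct, $x$ is a $j$-cell, and $G$ defines the
$j$-cells of one $j$-segment. Then the formula holds iff the one among
these cells $y$ that has the address of $x$ satisfies $\chi(x,y)$.
\end{lemma}
\begin{proof}
Suppose that equality of the addresses of two $j$-cells is expressed by
$\Eq_j\in[s]$, where $s$ contains $\forall$. Each address occurs exactly
once in the segment, so we may use either of
\[
(\exists y:G)\,(\Eq_j(x,y)\wedge\chi)\in[\exists s],\qquad
(\forall y:G)\,(\neg\Eq_j(x,y)\vee\chi)\in[\forall\bar s].
\]
The formula $\Eq_1$ is quantifier-free. Taking $s=\forall$ gives both
words of $\mathcal{P}_1$. If the lemma holds for $j$ and
$t\in\mathcal{P}_j$, then by (R3) we can take
\[
\Eq_{j+1}(x,y)=(\forall x':\In_j(x,x'))\,
  \Match_j[\In_j(y,\cdot),\same](x')\in[\forall t].
\]
This gives $\exists\forall t$ and $\forall\exists\bar t$, hence all of
$\Alt\cdot\mathcal{P}_j$.

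The four other words of $\mathcal{P}_2$ come from two more definitions of
$\Eq_2(x,y)$, in which quantifiers mark the ends of the addresses:
\begin{gather*}
(\exists v:\Last(y,v))\,(\forall x':\In_1(x,x'))\,\exists y'\,
  \bigl(y<y'\leq v\wedge\Eq_1(x',y')\wedge\same(x',y')\bigr),\\[1ex]
\begin{split}
&(\exists u:\Last(x,u))\,(\exists v:\Last(y,v))\,\forall x'\,\forall y'\\
&\qquad\bigl((x<x'\leq u\wedge y<y'\leq v\wedge\Eq_1(x',y'))
  \to\same(x',y')\bigr).
\end{split}
\end{gather*}
By (R3), they belong to $[\exists\forall\exists]$ and
$[\exists\exists\forall\forall]$, respectively.
\qed
\end{proof}

Let $V_j(x,y)$ state that the tiles at $x$ and $y$ satisfy the vertical
relation of $\mathcal{T}_j$, and let
$\Ver_j(x)=\Match_j[\Next_j(x,\cdot),V_j](x)$. Let $\Ver(x)$ assert
$\Ver_j(x)$, where $j$ is the level of $x$. By (R1) and (R2), $\Ver$ can
be chosen in $[t]$ for any given $t\in\mathcal{P}_h$. Our sentence is
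\[
\Phi=\forall x\,(\Loc(x)\wedge\Ver(x)).
\]

\subsection{Proof of Correctness}

\begin{lemma}
\label{lem:phi}
Every model of $\Phi$ is $h$-correct, and its $h$-segments form a tiling
of $\mathcal{T}$ of width $W_h$. Every such tiling arises from a model.
\end{lemma}
\begin{proof}
A model is well-formed, hence $1$-correct. Suppose that it is $j$-correct.
By Lemma~\ref{lem:match}, the formulas $\Ver_j$ say that the $j$-segments
form a tiling of $\mathcal{T}_j$ of width $W_j$. If $j<h$, these segments
therefore count modulo $W_{j+1}$. In a $(j+1)$-segment, the addresses then
start at $0$ and increase by one, and the segment ends when $W_{j+1}-1$ is
reached. So the word is $(j+1)$-correct. This proves the first claim by
induction.

Conversely, write the rows of a tiling into consecutive $h$-segments, with
the correct addresses, carries, colors and parser states. The resulting
word satisfies $\Phi$ by Lemma~\ref{lem:match}.
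\qed
\end{proof}

It remains to absorb $\Loc$ without lengthening the prefix.

\begin{lemma}
\label{lem:merge}
For every $t\in\mathcal{P}_h$ other than $\exists\forall$, the sentence
$\Phi$ can be chosen in $[\forall t]$.
\end{lemma}
\begin{proof}
Assume first that $t$ contains $\forall\exists$, so that
$t=\exists^k\forall s$, where $s$ contains $\exists$. The guards of
$\Ver(x)$ confine all its quantified variables to positions greater than
$x$. As (R1)--(R3) hold over this range as well, the quantifiers of its
prenex form can be restricted to it. This gives
\[
\Ver(x)\equiv\exists y_1\cdots\exists y_k\,
 \Bigl(\bigwedge_i y_i>x\ \wedge\ \forall x'(x'>x\to\theta)\Bigr)
\]
with $\theta\in[s]$. On the other hand, we have
$\Loc(x)\equiv\forall x'(x'\leq x\to\theta')$, where $\theta'$ is
\[
\exists z\,\bigl(\text{if }x'<x\text{ then }x'<z<x\vee\step(x',x)
 \text{ else }z<x\vee\init(x)\bigr).
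\]
The two formulas constrain disjoint ranges of $x'$. Their conjunction is
obtained by placing ``if $x'>x$ then $\theta$ else $\theta'$'' under
$\forall x'$, and belongs to $[t]$.

The only remaining case is $t=\exists^3\forall^2$, with $h=2$. At a
$2$-cell $x$, we assert only $\Ver_2(x)\in[t]$. For this $t$, that formula
implies $\exists u\,\Last(x,u)$, and thus that $x+1$ is a $1$-cell. At any
other position, we assert $\Ver_1(x)\in[\exists\forall]$ together with
$x>0\wedge\Loc(x-1)\wedge\Loc(x)$. The latter is expressed by
\begin{multline*}
\exists y\,\exists y'\,\forall z\,\bigl(y'\leq y<x\wedge\neg(y<z<x)
 \wedge\neg(y'<z<y)\wedge\step(y,x)\\
 \wedge(\text{if }y'=y\text{ then }\init(y)\wedge y\leq z
 \text{ else }\step(y',y))\bigr),
\end{multline*}
so the conjunction is in $[\exists^3\forall]$. For a $2$-cell $x$, the
condition $\Loc(x)$ is now asserted at $x+1$. Since well-formed words
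start with a $2$-cell, the resulting sentence is equivalent to $\Phi$. It
is in $[\forall t]$ by (R1) and (R2).
\qed
\end{proof}

\subsection{The Prefix $\forall\exists\forall$}

With the prefix $\forall x\exists y\forall z$, each position has a single
witness, which cannot be both its neighbor and its counterpart in the next
row. We use a different encoding, in which a single chain of witnesses
zigzags over the previous row.

\begin{lemma}
\label{lem:aea}
$\SAT(\forall\exists\forall)$ is EXPSPACE-hard.
\end{lemma}
\begin{proof}
Let $W=2^n$. Each letter holds a tile, a \emph{stage} in $\mathbb{Z}_4$,
and a \emph{role} from the cyclic list $a,b,l_1,r_1,\ldots,l_W,r_W$, with
indices in binary. For every $x$, of stage $k$, the sentence requires a
witness $y$ with the next role. The stage of $y$ is $k+1$ if $x$ has role
$r_W$, and $k$ otherwise. The closed interval with ends $x$ and $y$ is the
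\emph{window} of $x$. Using $z$ to inspect it, we further require:
\begin{enumerate}
\item If $x$ has role $a$, then $y>x$. If it has role $b$, then $y<x$.
\item The window contains no $b$ of stage $k+1$. If $x$ has a role $l_i$
  or $r_i$, then it contains no $b$ of stage $k$ either.
\item If $x$ has role $a$, then every $r_i$ in the window has stage $k$,
  and every $l_i$ in the window has stage $k+2$.
\item If $x$ has role $l_i$, then $x$ and $y$ have the same tile, and the
  tile of every $r_i$ of stage $k-1$ in the window is related to it by
  $V$.
\item If $x$ has role $r_i$ with $i<W$, then the tiles of $x$ and $y$ are
  related by $H$. The tile of an $r_1$ is first, and that of an $r_W$ is
  last.
\end{enumerate}

Given a tiling, concatenate the words
\[
r^k_1\cdots r^k_W\ \,l^{k+2}_1\cdots l^{k+2}_W\ \,a^{k+1}\,b^k
\qquad(k=-2,-1,0,\ldots),
\]
omitting letters with a negative superscript. Superscripts modulo $4$ are
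stages, and $l^k_i$ and $r^k_i$ carry the $i$-th tile of row $k$. Choose
witnesses along the chain
\begin{equation}
\label{eq:chain}
a^0,\ b^0,\ l^0_1,\ r^0_1,\ \ldots,\ l^0_W,\ r^0_W,\ a^1,\ b^1,\ \ldots
\end{equation}
The window of $a^k$ consists of $a^k$, $b^{k-1}$ and the $k$-th word
above. The other windows of superscript $k$ meet no $b$ other than
$b^{k-2}$ and $b^{k-1}$, except that $b^k$ belongs to its own window. The
only $r_i$ of stage $k-1$ in the window of $l^k_i$ is $r^{k-1}_i$. All
requirements are therefore met.

Conversely, follow witnesses in a model. Once a position of role $a$ and
stage $0$ is reached, name the positions as in~\eqref{eq:chain}. The
windows of superscript $k$ cover an interval $I_k$ that contains $b^k$ and
$a^{k+1}$. By Item~2, it does not contain $b^{k+1}$. Since
$b^{k+1}>a^{k+1}$, we get $b^k<b^{k+1}$. For $k\geq3$, Item~2 also
excludes $b^{k-3}$, which thus lies to the left of $I_k$.

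We have $l^k_1<b^k$, and no window of an $l^k_i$ or $r^k_i$ contains
$b^k$. So all $l^k_i$ and $r^k_i$, as well as $a^{k+1}$, are smaller than
$b^k$. In particular, the window of $a^{k+1}$ includes $[b^k,b^{k+1}]$.
For $k\geq3$, Item~3 now excludes $l^k_i$ from $[b^{k-2},b^k]$, and
$r^k_i$ from $[b^{k-3},b^{k-1}]$. Both positions lie in $(b^{k-3},b^k)$.
For all $k\geq4$, it follows that
\[
l^k_i<b^{k-2}<r^{k-1}_i<b^{k-1}<r^k_i .
\]
Thus $r^{k-1}_i$ is in the window of $l^k_i$. By Items~4 and~5, the tiles
at the positions $r^k_i$ with $k\geq3$ form a tiling of width $W$.
\qed
\end{proof}

Lemmas~\ref{lem:phi}, \ref{lem:merge} and~\ref{lem:aea} together give the
result that we announced.

\begin{theorem}
\label{thm:hard}
For all $h\geq1$ and $t\in\mathcal{P}_h$, the problem $\SAT(\forall t)$ is
$h$-EXPSPACE-hard.
\end{theorem}

\section{Complexity}

The upper and lower bounds are linked by the following observation:
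\begin{equation}
\label{eq:link}
\text{If }\nu(\exists s)\geq k\geq1,\text{ then }s
\text{ contains a word of }\forall\cdot\Alt^{k-1}.
\end{equation}
Indeed, the first of $k$ disjoint alternations includes a $\forall$ of
$s$, and the other ones lie to its right.

\subsection{Size of Automata}

\begin{theorem}
\label{thm:states}
Let $p$ be a fixed prefix and $d=\nu(\exists p\exists)$. If the models of
$\varphi$ are recognized by a B\"uchi automaton with $N\geq2$ states, then
those of $p\,\varphi$ are recognized by one with $\exp_d(N^{O(1)})$
states. If $d\geq1$, there are formulas $\varphi_n$, with $O(n)$
predicates and automata of size $2^{O(n)}$, such that every B\"uchi
automaton recognizing the models of $p\,\varphi_n$ has at least
$\exp_d(2^n)$ states.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:pairing}. For the lower bound, dummy
variables allow us to replace $p$ by any prefix that it contains. The case
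$d=1$ is due to~\cite[Theorem~3]{BFV23}: The property
$X(x)\Leftrightarrow X(x+M)$ has an automaton of size $O(M)$, while its
universal closure, which says that $X$ has period $M$, needs $2^M$ states.
Take $M=2^n$.

Let $d\geq2$. By~\eqref{eq:link}, $p\exists$ contains a word of
$\forall\cdot\Alt^{d-1}$. Hence $p$ contains $\forall s\forall$ for some
$s\in\Alt^{d-2}$. Apply Lemma~\ref{lem:merge} with $h=d$, with
$t=s\cdot\forall\exists\cdot\exists\forall$, and with the counter system
as $\mathcal{T}$. This writes $\Phi$ as $\forall s\forall\,\varphi_n$,
where $\varphi_n$ has the prefix $\exists\exists\forall$ and $O(n)$
predicates. By Lemma~\ref{lem:one} and two projections, $\varphi_n$ has an
automaton of size $2^{O(n)}$.

By Lemma~\ref{lem:phi}, $\Phi$ is satisfiable, and in each of its models
$2^{W_d}$ distinct $d$-segments of equal length occur infinitely often. An
automaton for $\Phi$ with $N'$ states accepts some word $uv^\omega$ with
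$|v|\leq N'$. At most $|v|$ factors of a given length occur infinitely
often in this word. Thus $N'\geq2^{W_d}=\exp_d(2^n)$.
\qed
\end{proof}

\subsection{Prefixes with One Universal Quantifier}

With only one universal quantifier, a model can be assembled without
automata.

\begin{lemma}
\label{lem:small}
For fixed $k\geq0$, the problem $\SAT(\exists^k\forall\exists^m)$ is
PSPACE-complete if $m=1$, and EXPTIME-complete for each fixed $m\geq2$.
\end{lemma}
\begin{proof}
Consider $\exists\vec c\,\forall x\,\exists y_1\cdots\exists y_m\,\psi$.
We try all choices for the relative order and the letters of $\vec c$.
Such a choice divides the word into \emph{points}, the values of $\vec c$,
and \emph{gaps}, of which only the last is infinite. A \emph{kind} is a
gap with any letter, or a point with its prescribed letter. A
\emph{request} for a kind $\tau$ is a consistent description of the kinds
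and the relative order of $x,y_1,\ldots,y_m$ that gives the kind $\tau$ to
$x$ and makes $\psi$ true. A witness $y_i$ is \emph{left} if it is in the
same gap as $x$ and $y_i<x$. It is \emph{right} if it is in the same
finite gap as $x$ and $y_i>x$. A set $K$ of kinds is \emph{closed} if
\begin{itemize}
\item[(L)] $K$ can be ordered so that each $\tau\in K$ has a request that
  uses only kinds in $K$, and whose left witnesses have kinds preceding
  $\tau$;
\item[(R)] the same holds for right witnesses, possibly with another order
  and other requests.
\end{itemize}
We claim that there is a model iff some closed set contains the kinds of
all points and a kind of the last gap.

In a model, let $K$ be the set of kinds that occur. For (L), order them by
first occurrence, and take a request fulfilled there. For (R), order the
kinds of finite gaps by decreasing last occurrence, and take a request
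fulfilled there. The other kinds have no right witnesses.

Conversely, let $\tau_1,\ldots,\tau_r$ be the kinds of $K$ for a given
gap, in the order of (L), and let
$u=\tau_1^m(\tau_1\tau_2)^m\cdots(\tau_1\cdots\tau_r)^m$. Let $v$ be the
mirror image of the word built likewise from the order of (R). Fill the
gap with $uv$ if it is finite, and with $u^\omega$ otherwise. Every gap
then has all words of length at most $m$ over its kinds as subwords.
Within its gap, an occurrence of $\tau_i$ in a copy of $u$ is followed by
all these subwords, and preceded by all those over
$\tau_1,\ldots,\tau_{i-1}$. Its request from (L) is thus fulfilled.
Symmetrically, the positions in $v$ fulfill their requests from (R).
Points fulfill any request that uses only kinds in $K$. This proves the
claim.

Closed sets are preserved by union. To compute the largest one, start from
all kinds, and repeatedly build the orders (L) and (R) greedily, deleting
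the kinds that cannot be placed. No member of a closed set is ever
deleted. There are exponentially many kinds and requests, so this takes
exponential time.

If $m=1$, the requests are the edges of a graph on kinds. Condition (L)
says that from each kind of $K$, some path inside $K$ uses an edge that is
not left, and similarly for (R). So a kind is in the largest closed set
iff it starts an infinite path with infinitely many edges that are not
left, and infinitely many that are not right. Guessing a lasso decides
this in polynomial space.

The lower bounds do not use the order, and are classical for the Ackermann
class~\cite{Lewis80,BGG97}. For $\forall\exists$, a letter holds a whole
row of width $n$, and $y$ holds a row that may follow that of $x$. For
$\forall\exists\exists$, a letter holds a non-rejecting configuration of
an alternating polynomial-space machine with binary branching, equipped
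with a step counter so that it halts from every configuration. The
witnesses hold both successors of a universal configuration, one successor
of an existential one, and the initial configuration if that of $x$ is
accepting. In a model, following witnesses leads to the initial
configuration, and then yields an accepting computation tree. Conversely,
the configurations of such a tree, repeated forever, form a model.
\qed
\end{proof}

\subsection{Deciding Satisfiability}

\begin{theorem}
\label{thm:main}
Let $p$ be a fixed non-empty prefix. Over $(\mathbb{N},<)$ with
arbitrarily many unary predicates, $\SAT(p)$ is
\begin{itemize}
\item NP-complete if $p\in\exists^*\forall^*$,
\item PSPACE-complete if $p\in\exists^*\forall\exists$,
\item EXPTIME-complete if $p\in\exists^*\forall\exists\exists^+$, and
\item $h(p)$-EXPSPACE-complete otherwise, in which case $h(p)\geq1$.
\end{itemize}
\end{theorem}
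\begin{proof}
Let $p=\exists^k\forall^m$. From a model, keep the $k$ witnesses and
infinitely many later positions with one same letter $a$. This gives a
model $ua^\omega$ with $|u|\leq k$. It can be guessed, and then checked on
$ua^m$ in polynomial time. Hardness comes from propositional
satisfiability. The next two cases are Lemma~\ref{lem:small}.

Any other $p$ contains $\forall\exists$ and has two universal quantifiers.
It therefore contains $\forall\forall\exists$ or $\forall\exists\forall$,
and $h=h(p)\geq1$. The upper bound is Corollary~\ref{cor:upper}. By
Theorem~\ref{thm:hard}, it remains to show that $p$ contains a word of
$\forall\cdot\mathcal{P}_h$. We have just seen this for $h=1$.

For $h\geq2$, we have $\nu(\exists p^\circ)\geq h-1\geq1$. So $p^\circ$ is
not empty, and it contains a word of $\forall\cdot\Alt^{h-2}$
by~\eqref{eq:link}. Write $p=p^\circ Q_1Q_2Q\bar Q^m$ with $m\geq1$. The
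suffix $Q_1Q_2Q\bar Q^m$ contains a word of $\mathcal{P}_2$ in three
cases:
\begin{itemize}
\item if $Q_1\neq Q_2$, the word $Q_1Q_2Q\bar Q\in\Alt^2$;
\item if $Q_1=Q_2=\bar Q$, the word $\bar Q\bar QQ\bar Q$;
\item if $Q_1=Q_2=Q$ and $m\geq2$, the word $Q^3\bar Q^2$.
\end{itemize}
In the remaining case, $p=p^\circ QQQ\bar Q$, and
$\nu(\exists p^\circ Q)=\nu(\exists p^-)\geq h$. By~\eqref{eq:link},
$p^\circ Q$ contains a word of $\forall\cdot\Alt^{h-1}$. Appending the
final $Q\bar Q$ gives a word of
$\forall\cdot\Alt^h\subseteq\forall\cdot\mathcal{P}_h$.
\qed
\end{proof}

Table~\ref{tab:examples} lists some values of $h(p)$. The prefixes on its
last two lines have the same number of alternations.

\begin{table}
\centering
\caption{Some prefixes $p$ for which $\SAT(p)$ is
  $h(p)$-EXPSPACE-complete ($m\geq2$).}
\label{tab:examples}
\begin{tabular}{l@{\qquad}c}
\hline
$p$ & $h(p)$\\
\hline
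$\forall\exists\forall$,\quad $\forall^m\exists$,\quad
$\forall^3\exists^m$,\quad $\forall\exists^m\forall$,\quad
$\forall\exists^2\forall^m$,\quad $\forall\exists\forall\exists^m$ & $1$\\
$\forall^4\exists^2$,\quad $\forall\exists^3\forall^2$,\quad
$\forall\exists\forall\exists\forall$,\quad
$\forall\exists\exists\forall\exists$ & $2$\\
$(\forall\exists)^m$ & $m-1$\\
$(\forall\forall\exists\exists)^m$ & $2m-1$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}
For every fixed $k\geq3$, satisfiability of prenex sentences with $k$
quantifiers over $(\mathbb{N},<)$, with arbitrarily many unary predicates,
is $\lfloor(k-1)/2\rfloor$-EXPSPACE-complete.
\end{corollary}
\begin{proof}
Let $h=\lfloor(k-1)/2\rfloor$. If $|p|=k$, then
$|p^\circ|\leq\max(k-4,0)$, hence
$h(p)\leq1+\lfloor(|p^\circ|+1)/2\rfloor\leq h$. The prefix
$\forall(\exists\forall)^h$ has length at most $k$, and is
$h$-EXPSPACE-hard by Theorem~\ref{thm:hard}.
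\qed
\end{proof}

\section{Conclusions}

For variables encoded in unary, the cost of a quantifier prefix is
governed by its disjoint alternations, so that each exponential takes two
quantifiers. This differs from pebble automata, where each additional
pebble brings an exponential~\cite{GH96}. The optimal height is reached by
combining complementation with the direct operation of~\cite{BFV23}.
Boigelot, Fontaine and Vergain suggest treating several universal
variables in one operation. Theorem~\ref{thm:states} shows that such an
operation cannot remain singly exponential: Two variables already need two
exponentials, which are then enough for any fixed number of them.

Theorem~\ref{thm:states} applies to any relations given by automata.
Theorem~\ref{thm:main} is proved for the order relation alone, and its
lower bounds use an unbounded number of predicates. We have not classified
the prefix classes for a fixed number of predicates, nor in the presence
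of difference constraints $x-y\leq c$. The latter would be the natural
next step for applications to SMT solving.

\end{document}
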